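# Capacity and nonlinear Shannon limit of a Kerr fiber link with strong random coupling of many modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an $n$-mode link of length $L$ made of $K$ amplified nondispersive Kerr spans. The spans are separated by independent Haar-random unitary couplers, known to the transmitter and the receiver. We let $n\to\infty$ with $n^5\le K\le n^{O(1)}$, keeping fixed the noise power $N$ and the coefficient $\kappa=2\gamma^2L^2/K$, where $\gamma$ is the Kerr coefficient. In this limit we find the capacity per mode at every signal power $P$ and every signal-to-noise ratio. It is the concave nondecreasing envelope of the value of a one-dimensional control problem, and a mixture of at most two Gaussian inputs attains it. The limiting capacity is exactly constant above a finite power. For this model the nonlinear Shannon limit therefore holds for every input and every receiver. For small noise we obtain the capacity in closed form. Its maximum is $\log(\sqrt K/\gamma NL)-0.6649\ldots+O(N)$ nats per mode.

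## I. Introduction

For the linear channel with additive white Gaussian noise, Shannon's formula [1]

$$C=\log(1+\mathrm{SNR}),\qquad \mathrm{SNR}=P/N, \tag{1}$$

gives a capacity, in nats per complex sample, that grows without bound with the signal power $P$. In an optical fiber the Kerr effect mixes the signal with the amplifier noise, and the standard estimates of the achievable rate [2]–[4] peak at a finite power. This peak is known as the nonlinear Shannon limit.

These estimates are only lower bounds, since they fix the input distribution and treat part of the distortion as Gaussian noise. The capacity cannot decrease as the power budget grows [5]. The general upper bound for a cascade of lossless nonlinear sections and noise sources is again (1), see [6]. One would like to know whether the nonlinear Shannon limit survives optimization over the input and the receiver, and if so, what its value is.

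For the nondispersive per-sample channel it does not survive: the capacity grows as $\frac12\log\mathrm{SNR}$ [7], [8]. For $N\ll P\ll(N\gamma^2L^2)^{-1}$, Terekhov, Reznichenko, Kharkov and Turitsyn [9] used a path integral to obtain the conditional entropy

$$H[Y|X=x]\approx\log(\pi eN)+\tfrac12\log\left(1+\gamma^2L^2|x|^4/3\right). \tag{2}$$

From it they derived a non-Gaussian optimal input and, for $\gamma LP\gg1$, the capacity $-\log(\gamma NL)+\log\log(\gamma LP)+O(1)$. They proposed this calculation as a step toward more complex fiber channels.

Less is known when the samples interact. With dispersion and a Gaussian input, the mutual information at large SNR was found to second order in $\gamma$ in [10]. It equals $\log\mathrm{SNR}-g\,(\gamma LP)^2/3$, with a factor $g$ that is small for large dispersion. A low-noise expression in terms of scattering data is given in [11]. For split-step models of fixed dimension, [12] and [13] study the coefficient of $\log P$ as $P\to\infty$. None of these results gives the capacity at the powers where the nonlinear Shannon limit occurs.

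Here we solve a model in which $n$ nondispersive channels interact through strong linear coupling. The link has $K$ spans of length $L/K$. Within a span each mode obeys $\partial_z\psi=i\gamma|\psi|^2\psi$, so the span acts on $\mathbb C^n$ by

$$T(a)_j=a_je^{i\varepsilon|a_j|^2},\qquad \varepsilon=\gamma L/K.$$

The channel is

$$\psi_0=X,\qquad \psi_k=U_k^\dagger\,T\big(U_k(\psi_{k-1}+\eta_k)\big),\qquad Y=\psi_K . \tag{3}$$

The noises $\eta_k\sim\mathcal{CN}(0,\delta I)$ are independent, and $\delta=N/K$. The $U_k$ are independent Haar unitary matrices, and hence so are the couplers $U_{k+1}U_k^\dagger$ between spans. They are drawn once and are known at both ends. Every entropy below is computed for fixed $U_1,\dots,U_K$, and the capacity per mode is

$$C_n(P)=\frac1n\sup\big\{I(X;Y):\ \mathbb E\|X\|^2\le nP\big\}. \tag{4}$$

The input distribution may depend on all the couplers. We work throughout in the regime

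$$n\to\infty,\qquad n^5\le K\le n^{O(1)},\qquad N>0\ \text{ and }\ \kappa=2K\varepsilon^2=2\gamma^2L^2/K>0\ \text{ fixed}. \tag{5}$$

The average of the Kerr term over a coupler is a common phase rotation, as in the Manakov description of strongly coupled modes [14]. The fluctuations around this average add incoherently over the spans. To first order they produce a distortion of power $\kappa P^3$, so $\kappa$ plays the role of the nonlinear coefficient of the Gaussian noise model [4]. The channel is a mean-field model in the spirit of Kraichnan's random coupling model [15]. We make no claim about deterministic chromatic dispersion.

We prove that in the regime (5) the capacity $C_n(P)$ converges in probability to an explicit function $C(P)$, which is constant above a finite power. For small noise,

$$C(P)=\log(\hat P/N)-\Delta(\kappa\hat P^2)+O(N),\qquad \hat P=\min\{P,\sqrt{\tau_*/\kappa}\}, \tag{6}$$

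where $\tau_*=1.3875\ldots$ and the function $\Delta(\tau)$ has the parametric form

$$\tau=\chi\tan\frac\chi2,\qquad \Delta=1-\chi\cot\chi+\log\frac{\sin\chi}{\chi},\qquad 0<\chi<\pi . \tag{7}$$

The proof follows the entropy of the field after an extra Gaussian noise has been added to it, and derives a Hamilton–Jacobi equation for this entropy. This device comes from the approach of Mourrat and coauthors to inference problems [16]. Formulas for multilayer models with Gaussian weights, fixed depth and a prescribed input distribution are proved in [17], [18]. A capacity theorem needs more, because the transmitter may search for exceptional inputs. Our main estimate shows that the conditional entropy deviates from its limit with probability so small that a union bound covers all inputs.

Section II determines the conditional entropy. Section III finds the optimal input and the capacity. Section IV treats large SNR, and Section V concludes. Three lemmas are proved in the Appendix.

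## II. The conditional entropy

Fix a power $p>0$. Let $z\in[0,1]$ be the distance in units of $L$, and put $p_z=p+Nz$. For $\rho\in(0,1]$ and $u\in[0,1]$, let $r=\rho+(1-\rho)u$ and

$$v=\rho\Big\{\frac N{p_z}+\kappa p_z^2(1-\rho)\big[(1-u)(1+r)-2ur\big]\Big\},\qquad \mathcal L=2\kappa p_z^2\,\rho\, r\,u^2 . \tag{8}$$

Given a measurable control $u(z)\in[0,1]$, solve $d\rho/dz=v$ backward from $\rho(z_1)=\rho_1$. Define

$$V(z_1,\rho_1)=\sup_{u(\cdot)}\Big\{-\log\big(1-\rho(0)\big)-\int_0^{z_1}\mathcal L\,dz\Big\},\qquad \mathcal I(p)=V(1,1), \tag{9}$$

and set $\mathcal I(0)=0$. We call the expression in braces the payoff.

The square bracket in (8) lies in $[-2,2]$. Hence $v/\rho$ is bounded, and $v$ is bounded below by a positive constant near $\rho=1$. The backward solution therefore stays in $(0,1]$. Unless $(z_1,\rho_1)$ is close to $(0,1)$, the value $\rho(0)$ is bounded away from $1$ uniformly in the control. It follows that $V$ is continuous in $(p,z_1,\rho_1)$ for $(z_1,\rho_1)\ne(0,1)$.

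**Theorem 1.** *In the regime (5), for every $p_+<\infty$,*

$$\sup_{\|x\|^2\le np_+}\Big|\frac1nH[Y|X=x]-\log\pi e(p+N)+\mathcal I(p)\Big|\to0\quad\text{in probability},$$

*where $p=\|x\|^2/n$.*

The rest of this section proves the theorem.

### A. The smoothed entropy and an auxiliary channel

For a random vector $\xi\in\mathbb C^n$ and an independent $W\sim\mathcal{CN}(0,I)$, put

$$S[\xi;h]=\frac1nH[\xi+\sqrt h\,W]-\log\pi e .$$

Let $\hat x$ be the conditional mean of $\xi$ given $\xi+\sqrt hW$. Write $\mathrm{mmse}=\mathbb E\|\xi-\hat x\|^2/n$ and $\bar p=\mathbb E\|\xi\|^2/n$. We use the following standard facts [19], [20]. The function $S$ is nondecreasing and concave in $h$, it lies between $\log h$ and $\log(\bar p+h)$, and

$$\partial_hS=\frac{h-\mathrm{mmse}}{h^2}\in\Big[\frac1{\bar p+h},\frac1h\Big]. \tag{10}$$

We also need a continuity estimate of the type used in [21]:

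$$|S[\xi;h]-S[\xi';h]|\le2\big(\mathbb E\|\xi-\xi'\|^2/nh\big)^{1/2}. \tag{11}$$

To prove it, put $\xi_t=\xi+t(\xi'-\xi)$. The derivative of $S[\xi_t;h]$ is $\frac2{nh}\mathbb E\,\mathrm{Re}\,(\xi_t-\hat x_t)^\dagger(\xi'-\xi)$. Now apply the Cauchy–Schwarz inequality and $\mathrm{mmse}\le h$.

Fix $X=x$. Each span preserves volume and norm. As in [6], the entropy power inequality then gives

$$S[\psi_k;0]=S[\psi_{k-1};\delta],\qquad \log k\delta\le S[\psi_k;0]\le\log(p+k\delta). \tag{12}$$

It suffices to prove Theorem 1 on each shell $p_-\le\|x\|^2/n\le p_+$ with $p_->0$. Indeed, that result and (12) imply

$$0\le\mathcal I(p)\le\log(1+p/N), \tag{13}$$

so the error for $p<p_-$ is at most $\log(1+p_-/N)$.

From now on, $h$ ranges over a compact subset of $(0,\infty)$ unless stated otherwise. The constants $C,c>0$ may depend on this set, on $p_\pm$, $N$, $\kappa$, and on the power of $n$ that bounds $K$.

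We remove the common phase from the span map by putting

$$\Phi_U(x)=U^\dagger\big(a_je^{i\varepsilon\theta_j(a)}\big)_{j\le n},\qquad a=Ux,\qquad \theta_j(a)=|a_j|^2-\frac{2\|a\|^2}{n+1}. \tag{14}$$

Let $\Pi$ be the nearest-point projection onto the ball $\mathbb B=\{\|x\|^2\le4(p_++N)n\}$. The auxiliary channel is

$$\phi_0=x,\qquad \xi_k=\Pi(\phi_{k-1}+\eta_k),\qquad \phi_k=\Phi_{U_k}(\xi_k).$$

Choose a $K^{-1}$-net $\mathcal N$ in the shell with $|\mathcal N|\le e^{Cn\log n}$, and let $\tilde x\in\mathcal N$ be a point nearest to $x$. We claim that

$$S[\psi_k(x);h]-S[\phi_k(\tilde x);h]\to0 \tag{15}$$

uniformly in $x$, in $k\ge1$ and in the couplers. There are three steps.

First, $\psi_k=e^{i\Theta_k}\psi_k^\circ$, where $\Theta_k$ is the accumulated common phase. The field $\psi^\circ_k$ follows the auxiliary recursion without $\Pi$, driven by the noises $e^{-i\Theta_{k-1}}\eta_k$. These are again independent Gaussians. Round $\Theta_k$ to one of $n$ equally spaced angles, at a cost $O(1/n)$ by (11). Conditioning on the rounded angle changes an entropy by at most $\log n$, and after conditioning the rotation has no effect. Hence $S[\psi_k;h]=S[\psi_k^\circ;h]+O(n^{-1}\log n)$.

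Second, for any couplers the norm $\|\psi_k^\circ\|$ has the law of $\|x+\eta_1+\dots+\eta_k\|$. The projection is therefore used with probability at most $Ke^{-cn}$. By (11) and the Cauchy–Schwarz inequality, its effect on $S$ is exponentially small. The same observation gives

$$\mathbb E\big|\|\xi_k\|^2/n-p_{k/K}\big|\le Cn^{-1/2}. \tag{16}$$

Third, $x+\eta_1$ and $\tilde x+\eta_1$ are at total variation distance at most $CK^{-1/2}$. The two auxiliary processes can thus be made to agree for all $k\ge1$, outside an event of this probability. Another use of (11) proves (15).

### B. The entropy produced by one span

Let $\xi$ take values in $\mathbb B$, and let $0\le p\le p_++N$. Denote by $\Sigma$ the real $2n\times2n$ conditional covariance matrix of $\xi$ given $\xi+\sqrt hW$. With $\|\cdot\|_F$ the Frobenius norm, put

$$q=p-\mathrm{mmse},\qquad \sigma=\Big(\frac{\mathbb E\|\Sigma\|_F}n\Big)^{1/2},\qquad \omega=\mathbb E\Big|\frac{\|\xi\|^2}n-p\Big|+\mathbb E\Big|\frac{\|\hat x\|^2}n-q\Big| ,$$

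and

$$\Psi=(p^2-q^2)\Big[\frac qh-\frac{p(p-q)}{h^2}\Big]=(p^2-q^2)\big[(p+h)\,\partial_hS-1\big]. \tag{17}$$

The second form follows from (10).

**Lemma 1.** *Fix the law of $\xi$, let $U$ be Haar distributed, and put $D(h)=S[\Phi_U(\xi);h]-S[\xi;h]$. In the regime (5),*

$$|D|\le Cn^{-3/2},\qquad |K\,\mathbb E_UD-\kappa\Psi|\le C(\sigma+\omega+n^{-1/2}),\qquad K\,\mathbb E_UD^2\le C\Big(\frac\sigma n+\frac1{n^2}\Big).$$

*Moreover, $\int\sigma\,dh\le Cn^{-1/4}$.*

The small factor $\sigma$ in the variance bound comes from an exact cancellation. It is what allows a union bound over the inputs.

**Lemma 2.** *In the regime (5), with probability tending to one over the couplers, the following holds for all $x\in\mathcal N$ and $k\le K$. The vector $\xi_k$, with $p_{k/K}$ in place of $p$, satisfies $\int\omega\,dh\le Cn^{-1/8}$ on every compact range of $h$.*

These lemmas are proved in Appendices A and B.

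### C. The Hamilton–Jacobi equation

Fix $x\in\mathcal N$, and let $D_k=S[\phi_k;h]-S[\xi_k;h]$. Since $S[\phi_{k-1};h]=S[\phi_{k-1}+\eta_k;h-\delta]$, we have

$$S[\phi_k;h]-S[\phi_{k-1};h]=D_k(h)+S[\xi_k;h]-S[\xi_k;h-\delta]+O(e^{-cn}). \tag{18}$$

The law of $\xi_k$ depends only on $U_1,\dots,U_{k-1}$. For a test function $g\in C_c^\infty(0,\infty)$, the sums

$$M_m=\sum_{k\le m}\int g\,(D_k-\mathbb E_{U_k}D_k)\,dh$$

therefore form a martingale. By Lemma 1, its increments are at most $b=Cn^{-3/2}$ in modulus, and its conditional variances sum to at most $w=Cn^{-5/4}$. Freedman's inequality [22] gives, for $0<t\le1$,

$$\Pr\{\max_m|M_m|\ge t\}\le2\exp\Big(-\frac{t^2}{2(w+bt)}\Big)\le2e^{-ct^2n^{5/4}}.$$

This is much smaller than $1/|\mathcal N|$.

Take a countable dense family of test functions. We can then choose events $\mathcal E_n$, of probability tending to one, on which the conclusion of Lemma 2 holds and on which $\max_{x\in\mathcal N}\max_m|M_m|\to0$ for each $g$ in the family.

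Consider any sequence of couplers in $\mathcal E_n$ and of inputs $x\in\mathcal N$. Pass to a subsequence on which $\|x\|^2/n\to p$. Put $S_n(z,h)=S[\xi_k;h]$ for $(k-1)/K<z\le k/K$. Multiply (18) by $g$, integrate and sum over $k$. The difference $S[\xi_k;h]-S[\xi_k;h-\delta]$ contributes $\delta\int g\,\partial_hS[\xi_k;h]\,dh+O(\delta^2)$. Lemmas 1 and 2 give, uniformly in $z$,

$$\int g\,\big(S_n(z,h)-\log h\big)\,dh=\int_0^z\!\!\int g\,\big(N\partial_hS_n+\kappa\Psi\big)\,dh\,dz'+o(1). \tag{19}$$

Here $\Psi$ is (17) with power $p_{z'}$ and $q=p_{z'}-h+h^2\partial_hS_n$.

By (10), the $S_n$ are uniformly Lipschitz in $h$ on compact sets, and the integrand on the right of (19) is bounded. A subsequence therefore converges, uniformly in $z$ and locally uniformly in $h$, to a locally Lipschitz function $S$. By concavity, $\partial_hS_n\to\partial_hS$ almost everywhere. Hence

$$\partial_zS=N\partial_hS+\kappa\Psi\quad\text{a.e.},\qquad S(0,h)=\log h .$$

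Change variables to

$$\rho=\frac{p_z}{p_z+h},\qquad F(z,\rho)=\log(p_z+h)-S(z,h).$$

Then $\rho F_\rho=(p_z+h)\partial_hS-1$ and $q/p_z=\rho+(1-\rho)^2F_\rho$. The equation becomes

$$F_z+\mathcal H(z,\rho,F_\rho)=0,\qquad F(0,\rho)=-\log(1-\rho), \tag{20}$$

where

$$\mathcal H(z,\rho,\lambda)=\rho\lambda\Big\{\frac N{p_z}+\kappa p_z^2\Big[1-\big(\rho+(1-\rho)^2\lambda\big)^2\Big]\Big\}.$$

The bounds in (10) become $0\le F_\rho\le1/(1-\rho)$. Concavity of $S$ implies that $F_{\rho\rho}$ is locally bounded below in the sense of distributions, uniformly in $z$.

The function $\mathcal H$ is concave in $\lambda\ge0$. At $\lambda=u/(1-\rho)$, differentiation gives $\mathcal H_\lambda=v$ and $\mathcal H-\lambda\mathcal H_\lambda=\mathcal L$. Therefore

$$\mathcal H(z,\rho,\lambda)=\min_{0\le u\le1}(\lambda v+\mathcal L)\ge0\qquad\text{for }0\le\lambda\le\frac1{1-\rho}, \tag{21}$$

and the minimum is attained at $u=(1-\rho)\lambda$.

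**Lemma 3.** *Let $F$ be locally Lipschitz on $[0,1]\times(0,1)$ and solve (20) almost everywhere. Suppose that $0\le F_\rho\le1/(1-\rho)$ and that $F_{\rho\rho}$ is locally bounded below. Then $F=V$.*

The proof is in Appendix C. Every subsequence thus has the same limit. Together with (15) and $|D_k|\le Cn^{-3/2}$, this proves that on $\mathcal E_n$, for each fixed $h>0$,

$$S[\psi_k;h]=S(k/K,h)+o(1),\qquad S(z,h)=\log(p_z+h)-V\Big(z,\frac{p_z}{p_z+h}\Big), \tag{22}$$

uniformly in $k$ and in $x$ in the shell.

### D. Removal of the smoothing

We have $S[\psi_K;0]\le S[\psi_K;h]=S(1,h)+o(1)$. For a lower bound, (12) and concavity give

$$S[\psi_k;0]\ge\Big(1-\frac\delta h\Big)S[\psi_{k-1};0]+\frac\delta h\,S[\psi_{k-1};h].$$

Iterate this from the middle of the link, where $S[\psi_k;0]\ge\log(N/2)$. By (22),

$$S[\psi_K;0]\ge e^{-N/2h}\log\frac N2+\int_{1/2}^1\frac Nh\,e^{-N(1-z)/h}S(z,h)\,dz-o(1).$$

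Let $n\to\infty$ and then $h\to0$. By the continuity of $V$, both bounds tend to $\log(p+N)-\mathcal I(p)$, uniformly for $p\in[p_-,p_+]$. This proves Theorem 1. ∎

## III. Optimal input signal distribution

By (13) and the continuity of $V$, the function $\mathcal I$ is continuous on $[0,\infty)$. We first show that it vanishes at large power.

**Lemma 4.** *If $p\ge\max\{N,\kappa^{-1/2}\}$ and $0<\rho_0<1$, then*

$$\mathcal I(p)\le\max\Big\{-\log(1-\rho_0),\ \log\frac{33\kappa p^3}N-\frac{\rho_0\kappa p^2}4\Big\}.$$

*In particular, $\mathcal I(p)\to0$ as $p\to\infty$.*

*Proof.* Put $\nu=N/p\le1$, $\tau=\kappa p^2\ge1$ and $\vartheta=\nu/\tau$. Then $N/p_z\ge\nu/2$ and $\tau\le\kappa p_z^2\le4\tau$. If a function $G(\rho)$ satisfies $0\le G'\le1/(1-\rho)$, then (21) gives, along every trajectory,

$$\frac{dG}{dz}+\mathcal L\ge\mathcal H(z,\rho,G')\ge0. \tag{23}$$

Suppose that $\rho(z_1)<\rho_0$ for some $z_1$. Integrate (23) over $[0,z_1]$ with $G=-\log(1-\rho)$. Since $\mathcal L\ge0$, the payoff is at most $-\log(1-\rho_0)$.

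Suppose instead that $\rho\ge\rho_0$ throughout. Take $G=-\frac12\log(1-\rho+\vartheta)$. Then $(1-\rho)G'\le\frac12$, so

$$\mathcal H(z,\rho,G')\ge\rho\,G'\,\frac{\nu+\tau(1-\rho)}2=\frac{\rho\tau}4 .$$

Put $w=1-\rho(0)$. By (23), the payoff is at most

$$-\log w+\tfrac12\log(1+w/\vartheta)-\rho_0\tau/4,$$

which decreases in $w$. Whenever $1-\rho\le\vartheta/32$, formula (8) gives $v\ge\rho\,(\nu/2-8\tau(1-\rho))\ge\vartheta/8$. Hence $w\ge\vartheta/32$, and the payoff is at most $\log(33/\vartheta)-\rho_0\tau/4$.

For the last assertion, let $p\to\infty$ and then $\rho_0\to0$. ∎

It follows that $\mathcal I$ attains its maximum at a finite power $P_*$.

**Theorem 2.** *In the regime (5), for every $P>0$, the capacity $C_n(P)$ converges in probability to*

$$C(P)=\max\big\{\mathbb E\,\mathcal I(p):\ p\ge0\text{ random},\ \mathbb Ep\le P\big\}. \tag{24}$$

*The input $\mathcal{CN}(0,pI)$ has limiting mutual information $\mathcal I(p)$ per mode. A mixture of at most two such inputs, independent of the couplers, attains $C(P)$ in the limit. For every $P\ge P_*$,*

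$$C(P)=\mathcal I(P_*)<\infty .$$

*Proof.* In (24), any mass above $P_*$ can be moved to $P_*$. The problem is then compact and has one moment constraint, so a distribution with at most two atoms attains the maximum. This also proves the last assertion.

Let $X\sim\mathcal{CN}(0,pI)$. The spans preserve volume and norm, so $Y\sim\mathcal{CN}(0,(p+N)I)$. Also $\|X\|^2/n\to p$. Theorem 1, with (12) for large values of $\|X\|$, gives $I(X;Y)/n\to\mathcal I(p)$. Mutual information is concave in the input distribution, so a mixture of two Gaussians achieves (24).

For the converse, take any admissible $X$ and put $p=\|X\|^2/n$. The integer $\lceil\|X\|^2\rceil$ has mean at most $nP+1$, so its entropy is $O(\log n)$. Condition on it and use the Gaussian bound for the entropy of $Y$. This gives

$$\frac1nH[Y]\le\mathbb E\log\pi e(p+N)+O(n^{-1}\log n).$$

Apply Theorem 1 when $p\le p_+$, and (12) when $p>p_+$. Since $\log(1+p/N)/p$ decreases in $p$,

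$$\frac1nI(X;Y)\le\mathbb E\,\mathcal I(p)+\frac P{p_+}\log\Big(1+\frac{p_+}N\Big)+o(1).$$

The error tends to zero in probability, uniformly over the input distributions. Now let $p_+\to\infty$. ∎

Thus the rate of a Gaussian input tends to zero at large power even with the optimal receiver, and no other input exceeds its peak. The order of limits matters here. At fixed $n$ the norm $\|Y\|$ still carries about $\frac12\log P$ nats, but this is negligible per mode when $n\to\infty$ first.

## IV. The capacity at large SNR

Let $\chi_*=1.49578\ldots$ be the root of $\chi=\frac32\sin\chi$ in $(0,\pi)$. The corresponding values in (7) are

$$\tau_*=\tfrac32(1-\cos\chi_*)=1.3875\ldots,\qquad \Delta(\tau_*)=\tau_*-\tfrac12-\log\tfrac32=0.4821\ldots$$

**Theorem 3.** *Fix $\kappa>0$ and $P_0>0$. As $N\to0$, the limiting capacity (24) satisfies (6) uniformly for $P\ge P_0$. A single Gaussian input of power $\hat P$ attains it up to $O(N)$. In particular,*

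$$\max_PC(P)=-\log(N\sqrt\kappa)+\tfrac12\log\tau_*-\Delta(\tau_*)+O(N)=\log\frac{\sqrt K}{\gamma NL}-0.6649\ldots+O(N). \tag{25}$$

*Proof.* First let $p$ lie in a compact subset of $(0,\infty)$. Put $\tau=\kappa p^2$, $t=1-z$ and $1-\rho=(N/p)\,y(t)$. By (8) and Gronwall's inequality, $y$ is bounded uniformly in the control, and

$$y'=1+2\tau(1-2u)\,y+O(N),\qquad y(0)=0,\qquad \mathcal L=2\tau u^2+O(N).$$

Solving the linear equation gives $\mathcal I(p)=\log(p/N)-\inf_u\mathcal F[u]+O(N)$, where

$$\mathcal F[u]=\log\int_0^1\exp\Big(2\tau\int_t^1(1-2u)\,dt'\Big)dt+2\tau\int_0^1u^2\,dt .$$

The functional $\mathcal F$ is convex, so any stationary point is a global minimum. Let $\pi(t)$ be the probability density on $[0,1]$ proportional to the exponential above. The variational derivative of $\mathcal F$ is $4\tau\big(u(t)-\int_0^t\pi\big)$. It vanishes when

$$u''=2\tau(2u-1)u',\qquad u(0)=0,\qquad u(1)=1.$$

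A solution with values in $[0,1]$ is

$$u(t)=\frac12+\frac{\tan\big(\chi(t-\frac12)\big)}{2\tan(\chi/2)},\qquad \tau=\chi\tan\frac\chi2 .$$

For this control, the integral under the logarithm equals $1/\pi(1)=1/u'(1)=\sin\chi/\chi$. Direct integration gives $2\tau\int u^2=1-\chi\cot\chi$. Hence

$$\mathcal I(p)=-\log N+f(p)+O(N),\qquad f(p)=\log p-\Delta(\kappa p^2). \tag{26}$$

Differentiating (7) gives $\tau\Delta'(\tau)=\chi/\sin\chi-1$. Thus $pf'(p)=3-2\chi/\sin\chi$. This expression is at most $1$, decreases in $p$, and vanishes at $p=\sqrt{\tau_*/\kappa}$. The function $\hat f(P)=f(\hat P)$ is therefore concave and nondecreasing, and $\hat f\ge f$.

The lower bound in (6) follows from $C(P)\ge\mathcal I(\hat P)$. For the upper bound, let $\ell$ be the tangent line to $\hat f$ at $P$. On $[0,\infty)$ it satisfies $\ell\ge f$ and $\ell\ge\hat f(P_0)-1$. By (13), and by Lemma 4 with $\rho_0=\frac12$, there are $0<p_-<p_+$ such that

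$$\mathcal I(p)+\log N\le\hat f(P_0)-1\qquad\text{for }p\notin[p_-,p_+]$$

and all small $N$. On $[p_-,p_+]$ we use (26). So $\mathcal I(p)+\log N\le\ell(p)+O(N)$ for all $p$. Taking expectations in (24) completes the proof. ∎

The penalty $\Delta$ takes the place of the second term in (2). Its expansions are

$$\Delta=\frac\tau3+\frac{\tau^2}{90}+O(\tau^3)\quad(\tau\to0),\qquad \Delta=\frac\tau2-\log\tau+O(1)\quad(\tau\to\infty).$$

The first term has the form found in [10], with $g=2/K$. That paper suggested that $g(\gamma LP)^2$ is the true expansion parameter at large dispersion. Equation (26) proves the analogous statement for the present model and sums the series.

Compared with the nondispersive plateau $-\log(\gamma NL)$, the limit (25) is higher by $\frac12\log K+O(1)$, and the $\log\log P$ growth is absent. The penalty (2) depends on the amplitude of each sample, and the optimal input of [9] exploits this. By Theorem 1, the penalty here depends only on the total power.

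The control $u\equiv0$ gives the penalty $\log\big((e^{2\tau}-1)/2\tau\big)$. Formally, this is the result of treating the parametrically amplified noise as white Gaussian noise. It is about three times $\Delta$ for small $\tau$, and its peak rate lies $0.56$ nats, or $0.81$ bits, per mode below (25).

## V. Conclusion

We have found the capacity of the randomly coupled Kerr link (3) in the regime (5), at arbitrary signal and noise powers. The conditional entropy is asymptotically the same for all inputs of a given power, so knowledge of the couplers at the transmitter brings no gain. Gaussian inputs with power sharing are optimal. The capacity saturates at a finite power, and (25) gives its saturation value for small noise.

The condition $K\ge n^5$ is used to control Taylor remainders and the size of a single step, and we do not expect it to be sharp. The proof does not cover links with fewer spans, or deterministic dispersion in place of random coupling.

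## Appendix

### A. The one-span calculation

We prove Lemma 1. Put $s=1/h$. Let $\Phi^t$ be the map (14) with $t$ in place of $\varepsilon$, and let

$$I(t)=I\big(\xi;\sqrt s\,\Phi^t(\xi)+W\big).$$

Then $nD=I(\varepsilon)-I(0)$. Let $x_1,x_2,\dots$ be conditionally independent copies of $\xi$ given the observation $\sqrt s\,\Phi^t(\xi)+W$. We write $\langle\cdot\rangle_t$ for the expectation over the observation and the copies, at fixed $U$. Put

$$G_{ab}(t)=\mathrm{Re}\,\Phi^t(x_a)^\dagger\Phi^t(x_b),\qquad R_{ab}=x_a^\dagger x_b/n .$$

A dot denotes a derivative in $t$.

*Derivatives of the mutual information.* Let $y\sim\mathcal{CN}(0,I)$ and

$$\Lambda(x)=\exp\big(2\sqrt s\,\mathrm{Re}\,y^\dagger\Phi^t(x)-s\|x\|^2\big),\qquad Z=\mathbb E_\xi\Lambda(\xi).$$

Then $I(t)=s\,\mathbb E\|\xi\|^2-\mathbb E_yZ\log Z$. For a function $g$ of $m$ copies, $\langle g\rangle_t$ is the expectation of $Z^{1-m}g\prod_{a\le m}\Lambda(x_a)$, with the $x_a$ now independent of each other and of $y$. The Gaussian field $\log\Lambda$ has covariance $2sG_{ab}$. Gaussian integration by parts gives $I'=-s\langle\dot G_{12}\rangle_t$ and

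$$\frac d{dt}\langle g\rangle_t=\langle\dot g\rangle_t+2s\Big\langle g\Big[\sum_{a<b\le m}\dot G_{ab}-(m-1)\sum_{a\le m}\dot G_{a,m+1}+\binom m2\dot G_{m+1,m+2}\Big]\Big\rangle_t . \tag{A1}$$

In particular,

$$I''=-s\langle\ddot G_{12}\rangle_t-2s^2\big\langle\dot G_{12}(\dot G_{12}-2\dot G_{13}+\dot G_{34})\big\rangle_t . \tag{A2}$$

*Remainders.* With $\alpha=Ux_1$ and $\beta=Ux_2$,

$$G_{12}(t)=\mathrm{Re}\sum_j\bar\alpha_j\beta_j\,e^{it(\theta_j(\beta)-\theta_j(\alpha))}. \tag{A3}$$

Hence $|\dot G_{12}|\le Cn^2$ on $\mathbb B$. Since $\varepsilon\le Cn^{-5/2}$, this gives $|D|\le C\varepsilon n\le Cn^{-3/2}$.

The first three derivatives of $G_{ab}$ are also bounded by $Q(x_a)+Q(x_b)$, where $Q(x)=C\sum_j(1+|(Ux)_j|^8)$. On $\mathbb B$ we have $\mathbb E_UQ(x)^m\le Cn^m$ for $m\le4$. For every $U$ and $t$, each single copy has the law of $\xi$. By (A1), $I''$ and $I'''$ are finite sums of averages of products of at most two and three such derivatives, respectively. Hölder's inequality gives

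$$\mathbb E_U|I''(t)|^2\le Cn^4,\qquad \mathbb E_U|I'''(t)|\le Cn^3 . \tag{A4}$$

It remains to evaluate the derivatives at $t=0$, where the joint law of the copies does not depend on $U$.

*The average over the coupler.* Let $P_j$ be the rank-one projections onto the columns of $U^\dagger$. Let $P_{\rm sym}$ be the projection onto $\mathrm{Sym}^2\mathbb C^n$, and put

$$J=\sum_jP_j\otimes P_j-\frac2{n+1}P_{\rm sym}.$$

At $t=0$ we have $w^\dagger\dot\Phi^t(x)=i(w\otimes x)^\dagger J(x\otimes x)$ for every $w$. Therefore

$$\dot G_{ab}(0)=-\mathrm{Im}\,A_{ab}^\dagger JB_{ab},\qquad A_{ab}=P_{\rm sym}(x_a\otimes x_b),\qquad B_{ab}=x_a\otimes x_a+x_b\otimes x_b .$$

The operator $J$ has zero partial trace, and $\|J\|_F^2=n(n-1)/(n+1)$. The operators on $\mathrm{Sym}^2\mathbb C^n$ with zero partial trace form the irreducible representation of the unitary group with highest weight $(2,0,\dots,0,-2)$. Its dimension is $n^2(n-1)(n+3)/4$. Let $O^\circ$ denote the orthogonal projection of an operator $O$ onto this space. Schur's lemma gives

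$$\mathbb E_UJ=0,\qquad \mathbb E_U\,\mathrm{tr}(JO_1)\,\mathrm{tr}(JO_2)=\frac{4\,\mathrm{tr}(O_1^\circ O_2^\circ)}{n(n+1)(n+3)} . \tag{A5}$$

The orthogonal complement of this space consists of the operators $P_{\rm sym}(M\otimes I)P_{\rm sym}$. Such an operator has squared norm $\frac14\big((n+2)\|M\|_F^2+|\mathrm{tr}M|^2\big)$. Hence $\|O-O^\circ\|_F^2\le4\|\mathrm{tr}_2O\|_F^2/n$, where $\mathrm{tr}_2$ is the partial trace. For $O=BA^\dagger$ this is at most $4\|A\|^2\|B\|^2/n$, which is $O(n^3)$ for the tensors above. Dropping the projections in (A5) thus costs $O(1)$.

Using $\mathrm{Im}\,z\;\mathrm{Im}\,z'=\frac12\mathrm{Re}(z\bar z'-zz')$, we obtain

$$\mathbb E_U\,\dot G_{ab}(0)\,\dot G_{cd}(0)=2n\,\Gamma_{ab,cd}+O(1), \tag{A6}$$

where

$$\Gamma_{ab,cd}=\mathrm{Re}\Big[\tfrac12(R_{ac}R_{bd}+R_{ad}R_{bc})(R_{ca}^2+R_{cb}^2+R_{da}^2+R_{db}^2)-(R_{ac}R_{bc}+R_{ad}R_{bd})(R_{ca}R_{da}+R_{cb}R_{db})\Big].$$

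Call the matrix with $R_{aa}=p$ and $R_{ab}=q$ for $a\ne b$ the symmetric point. There

$$\Gamma_{12,12}=(p^2-q^2)^2,\qquad \Gamma_{12,13}=\tfrac12q(p+q)(p-q)^2,\qquad \Gamma_{12,34}=0,$$

so that $\Gamma_{12,12}-2\Gamma_{12,13}+\Gamma_{12,34}=p(p+q)(p-q)^2$.

Next consider $\ddot G_{12}(0)$. Up to factors $1+O(1/n)$, the moments of $(\alpha_j,\beta_j)$ of degree at most six are those of a circular Gaussian pair $(\alpha_0,\beta_0)$ with $\mathbb E|\alpha_0|^2=R_{11}$, $\mathbb E|\beta_0|^2=R_{22}$ and $\mathbb E\bar\alpha_0\beta_0=R_{12}$. By (A3), $\mathbb E_U\ddot G_{12}(0)=-n\mathcal P+O(1)$, with the polynomial

$$\mathcal P=\mathrm{Re}\,\mathbb E\big[\bar\alpha_0\beta_0(|\beta_0|^2-|\alpha_0|^2-2R_{22}+2R_{11})^2\big].$$

At the symmetric point, Wick's formula gives $\mathcal P=12p^2q-2(4p^2q+2q^3)=4q(p^2-q^2)$.

*The mean of $D$.* Let $w\in\mathbb B$ be conditionally independent of $x_1$ given the observation. Then $\mathbb E|(x_1-\hat x)^\dagger w|^2\le Cn\,\mathbb E\|\Sigma\|_F$, so

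$$\mathbb E|(x_1-\hat x)^\dagger w|\le Cn\sigma . \tag{A7}$$

Taking $w=x_2$ and $w=\hat x$ gives $\mathbb E\big|R_{12}-\|\hat x\|^2/n\big|\le C\sigma$. The matrix $(R_{ab})_{a,b\le4}$ is therefore within $C(\sigma+\omega)$ of the symmetric point in mean. The polynomials $\Gamma$ and $\mathcal P$ are Lipschitz on the relevant bounded set. By (A5), $\mathbb E_UI'(0)=0$, and by (A2),

$$\frac1{4n}\mathbb E_UI''(0)=sq(p^2-q^2)-s^2p(p+q)(p-q)^2+O(\sigma+\omega+n^{-1}).$$

The main term is $\Psi$. Taylor's formula, (A4), $2K\varepsilon^2=\kappa$ and $\varepsilon n^2\le Cn^{-1/2}$ give the stated estimate for $K\,\mathbb E_UD$.

*The second moment of $D$.* By (A6),

$$\mathbb E_UI'(0)^2=2ns^2\,\mathbb E\,\Gamma_{12,34}+O(1),$$

where now the pairs $(x_1,x_2)$ and $(x_3,x_4)$ belong to two independent observations. The polynomial $\Gamma_{12,34}$ vanishes whenever $R_{13}=R_{14}=R_{23}=R_{24}$, whatever their common complex value. By (A7), these four numbers differ by at most $C\sigma$ in mean. Hence $\mathbb E_UI'(0)^2\le C(n\sigma+1)$. With (A4) we obtain

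$$K\,\mathbb E_UD^2\le C\big(\sigma/n+n^{-2}+\varepsilon^2n^2\big),$$

and the last term is $O(n^{-3})$.

Finally, $\partial_s\mathrm{mmse}=-\frac2n\mathbb E\|\Sigma\|_F^2$ by [20]. Since $\mathrm{mmse}$ is bounded, $\int\sigma^4\,ds\le C/n$. Hölder's inequality gives $\int\sigma\,dh\le Cn^{-1/4}$. ∎

### B. Concentration along the link

We prove Lemma 2. We first bound the sensitivity of the field to the noise, and then deduce that $\|\hat x\|^2/n$ concentrates.

*The linearized channel.* Let $x\in\mathbb B$ and let $w$ be a unit vector. Differentiating (14) in the direction $w$ gives

$$\|D\Phi_U(x)w\|^2=1+\zeta,\qquad \zeta=\varepsilon\zeta_1+\varepsilon^2\zeta_2,$$

where, with $a=Ux$,

$$\zeta_1=-2\,\mathrm{Im}\,(w\otimes w)^\dagger J(x\otimes x),\qquad \zeta_2=\sum_j|a_j|^2\Big(2\,\mathrm{Re}\,\bar a_j(Uw)_j-\frac{4\,\mathrm{Re}\,x^\dagger w}{n+1}\Big)^2 .$$

We always have $|\zeta_1|\le Cn$ and $0\le\zeta_2\le Cn^2$. By (A5), $\mathbb E_U\zeta_1=0$ and $\mathbb E_U\zeta_1^2\le C/n$. The moments of the coordinates give $\mathbb E_U\zeta_2\le C$.

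Take $m=Mn$ with $M\ge1$ fixed. For large $n$ we have $m|\zeta|\le1$, and so

$$\mathbb E_U(1+\zeta)^m\le1+m\,\mathbb E_U\zeta+m^2\,\mathbb E_U\zeta^2\le\exp\big(C\varepsilon^2(m+m^2/n)\big).$$

Fix an input $x\in\mathcal N$, and let $\mathcal M_{kl}=\partial\xi_k/\partial\eta_l$ for $l\le k$. Almost surely, this matrix is a product of Jacobians of spans and of $\Pi$, and the latter have norm at most one. Each $U_j$ is independent of the field and of the tangent vector entering span $j$. Iterating the last bound gives

$$\mathbb E\|\mathcal M_{kl}w\|^{2m}\le e^{C(m+m^2/n)}.$$

Here the expectation is over both the couplers and the noise. A $\frac12$-net of $5^{2n}$ unit vectors then gives $\mathbb E\|\mathcal M_{kl}\|^{2m}\le e^{C_Mn}$ for the operator norm. By the inequalities of Jensen and Markov,

$$\Pr\big\{\mathbb E_\eta\|\mathcal M_{kl}\|^2>\sqrt n\big\}\le e^{C_Mn}\,n^{-Mn/2}.$$

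For large $M$ this is $o\big(1/(K^2|\mathcal N|)\big)$. So with probability tending to one, $\mathbb E_\eta\|\mathcal M_{kl}\|^2\le\sqrt n$ for all $x\in\mathcal N$ and all $l\le k$. On this event, the Gaussian Poincaré inequality gives, for every 1-Lipschitz function $g$,

$$\mathrm{Var}\,g(\xi_k)\le\frac\delta2\sum_{l\le k}\mathbb E_\eta\|\mathcal M_{kl}\|^2\le N\sqrt n . \tag{B1}$$

*The conditional mean.* Write $\xi=\xi_k$. Realize the observations for all $s=1/h$ together as $y_s=s\xi+B_s$, where $B$ is an independent standard complex Brownian motion. The conditional mean $\hat x_s$ is a bounded martingale in the filtration of $y$. Hence $q_s=\|\hat x_s\|^2/n$ is a submartingale with values in $[0,C]$.

Let $Z_s$ be the integral of $\exp(2\,\mathrm{Re}\,y_s^\dagger x-s\|x\|^2)$ over $x$ with respect to the law of $\xi$. By Itô's formula,

$$\log Z_s=n\int_0^sq_{s'}\,ds'+2\,\mathrm{Re}\int_0^s\hat x_{s'}^\dagger\,d\tilde B_{s'},$$

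where $\tilde B_s=y_s-\int_0^s\hat x_{s'}\,ds'$ is the innovation Brownian motion. The stochastic integral has variance $O(n)$. As a function of $y_s$, the quantity $\log Z_s$ is $C\sqrt n$-Lipschitz. By (B1) and the Poincaré inequality for $B_s$, its variance is $O(n^{3/2})$.

For $0<\lambda\le1$, the average $\bar q=\lambda^{-1}\int_s^{s+\lambda}q_{s'}\,ds'$ therefore satisfies $\mathbb E|\bar q-\mathbb E\bar q|\le C\lambda^{-1}n^{-1/4}$. By the submartingale property, $q_s$ is at most the conditional expectation of $\bar q$ given the observations up to $s$. Thus

$$\mathbb E|q_s-\mathbb Eq_s|=2\,\mathbb E(q_s-\mathbb Eq_s)_+\le C\lambda^{-1}n^{-1/4}+2(\mathbb Eq_{s+\lambda}-\mathbb Eq_s).$$

The integral of the last term over $s$ is at most $C\lambda$. Take $\lambda=n^{-1/8}$. Since $\mathbb Eq_s=\mathbb E\|\xi\|^2/n-\mathrm{mmse}$, the estimate (16) completes the proof. ∎

### C. Solution of the Hamilton–Jacobi equation

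We prove Lemma 3. Uniqueness under a one-sided bound on second derivatives goes back to Douglis and Kruzhkov, see [23]. We give a direct argument because the initial condition is singular at $\rho=1$.

Fix $z_1\in(0,1]$ and a compact interval $\mathcal J\subset(0,1)$. By the bounds on $v$ stated after (9), all trajectories with $\rho(z_1)\in\mathcal J$ stay in one compact subset of $(0,1)$.

Let $F^j$ be a smooth average of $F$ over $[\rho-1/j,\rho]$. Then $0\le F^j_\rho\le1/(1-\rho)$, and on compact sets $F^j_{\rho\rho}\ge-C$ uniformly in $j$. Also $F^j\to F$ locally uniformly, and

$$e_j=F^j_z+\mathcal H(z,\rho,F^j_\rho)\to0\quad\text{in }L^1_{\rm loc}.$$

Consider either a fixed control $u(z)$ or the feedback control $u=(1-\rho)F^j_\rho(z,\rho)$. In both cases the velocity is Lipschitz in $\rho$, so the flow is bi-Lipschitz. The chain rule therefore holds along the trajectory for almost every endpoint $\rho_1\in\mathcal J$. By (21),

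$$F^j(z_1,\rho_1)\ge F^j(0,\rho(0))-\int_0^{z_1}\mathcal L\,dz+\int_0^{z_1}e_j(z,\rho(z))\,dz, \tag{C1}$$

with equality for the feedback control.

In both cases the $\rho$-derivative of the velocity is bounded above uniformly in $j$. This is immediate for a fixed control. For the feedback control the derivative is $\mathcal H_{\lambda\rho}+\mathcal H_{\lambda\lambda}F^j_{\rho\rho}$, and $-C\le\mathcal H_{\lambda\lambda}\le0$. Hence $\partial\rho(z)/\partial\rho_1\ge e^{-C}$ for $z\le z_1$. After integration over $\rho_1\in\mathcal J$, the last term of (C1) is at most $e^C\|e_j\|_{L^1}$ in modulus, with the norm taken over a fixed compact set. It therefore tends to zero.

For a fixed control, this shows that the integral of $F(z_1,\cdot)$ over $\mathcal J$ is at least the integral of the payoff. For the feedback control, it shows that the same integral is at most that of $V(z_1,\cdot)$. Shrink $\mathcal J$ to a point and use continuity. Then $F$ is at least every payoff and at most $V$, so $F=V$. ∎
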